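# Identifiability of Pedigrees with Generic Path Lengths under Haldane's Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different pedigrees can assign the same likelihood to every set of genotypes on linked sites. We ask which pedigrees do so in the standard hidden Markov model, with unphased autosomal genotypes and no crossover interference. We assume that there is no selfing and that the typed individuals have no children in the pedigree.

We describe three moves on the pedigree graph that preserve the likelihood, and prove that generically there are no other ties. The hypothesis is that, for each pair of typed individuals, the genealogical paths joining them have well separated lengths. In the absence of inbreeding, a gap logarithmic in the longest path is enough. Any other pedigree with the same likelihood is then obtained by the three moves, once superfluous edges are deleted. The competing pedigree need not satisfy the hypothesis, and there is no bound on the number of typed individuals, marriage loops or inbreeding loops.

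For every pedigree shape, the hypothesis holds for a proportion tending to one of the ways of replacing edges by lines of descent. It fails when two typed individuals are related through a pair of full siblings, and that case remains open. One of the moves also gives a counterexample to the claim that discrete-generation pedigrees are always identifiable.

**Keywords:** pedigree genetics, identifiability, identity by descent, hidden Markov models.

## 1 Introduction

**Motivation.** Relationship testing and pedigree reconstruction compare pedigrees by their likelihoods. When two pedigrees have the same likelihood for all data, no amount of genotyping can decide between them. To interpret a reconstructed pedigree, one needs the list of pedigrees tied with it.

For unlinked sites, ties are common [3, 10, 16], and linked sites remove many of them [4]. Some remain. Donnelly [2] observed that the sharing between two cousins depends only on the total number of meioses between them. Kirkpatrick [7] gave a tie with three typed individuals and proposed a general criterion, namely an isomorphism between two collapsed state spaces. These spaces can be exponentially large, and the criterion does not say what tied pedigrees look like. It is also argued in [7] that tied pedigrees have equally many necessary edges, and that discrete-generation pedigrees have no ties. Section 4 gives a counterexample to the second statement. We do not rely on the theorems of [7].

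Positive results have needed other assumptions. Steel and Hein [12] and Thatte [13] studied reconstruction from combinatorial data. Thatte and Steel [15] proved identifiability for specially designed stochastic processes. Kim, Mossel, Ramnarayan and Turner [6] recover most of a random monogamous pedigree with large families. The closest work is that of Thatte [14]. Under a model of recombination and mutation, he showed that certain subgraph counts can be recovered when crossovers are rare, and left the recovery of the pedigree open.

The underlying difficulty is that the data are a function of a random walk on a hypercube, and such a function is not in general determined by its law. Gross and Grupel [5] give functions with the same law that depend on different numbers of coordinates. A proof must therefore use the structure of pedigrees.

This paper has two theorems. Theorem 1 needs no condition on path lengths. It shows that three moves account for every tie that comes from relabelling the inheritance bits. Theorem 2 is the main result. It shows that a pedigree with separated path lengths has no other ties, against any competitor, and that a number of sites linear in the longest path detects this. This gives generic identifiability, up to the moves, for every pedigree shape.

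The proof expands the likelihood in a variable in which different paths occupy different ranges of degrees, up to exponentially small errors. The quantities that describe how paths overlap are integers, so rounding recovers them exactly. The moves are analogues of the operations in Whitney's 2-isomorphism theorem [19] and its directed version [17]. A single lineage is a branching program that uses each variable at one node, a class studied in [11].

## 2 Background

A *pedigree* is a finite directed acyclic graph in which every individual has either no parents or two distinct parents. The individuals in a set $\chi$ are *typed*. They carry names and have no children. Sexes play no part in the autosomal likelihood and are ignored.

We direct each edge $e$ upward, from the child $c(e)$ to the parent $p(e)$, and *path* always means directed path. Each individual has two genes at a site. A gene of a non-founder is identified with the edge along which it was inherited.

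**The Hidden Markov Model.** We use the model of [7, 8]. The bit $x_e\in\{\pm1\}$ records which gene of $p(e)$ is transmitted along $e$. The inheritance vector $X_1$ is uniform. Between sites $t$ and $t+1$, each bit changes independently with probability $\theta_t\in[0,\frac12]$, as in Haldane's model. Founder genes receive alleles independently across genes and sites. The allele frequencies are fixed, and each site has at least two alleles of positive frequency.

The data $G$ are the unordered genotypes of $\chi$. Two pedigrees $P,Q$ on the same $\chi$ are *non-identifiable* if $\Pr[G\mid P,\theta]=\Pr[G\mid Q,\theta]$ for all $G$ and $\theta$ and every number of sites.

The monomials $x^S=\prod_{e\in S}x_e$ are an orthonormal basis for functions on the hypercube. Let $\Pi_i$ be the projection onto degree $i$, and put $\rho^N=\sum_i\rho^i\Pi_i$. The transition operator at site $t$ is $\rho_t^N$, where $\rho_t=1-2\theta_t$. A function also denotes the operator of multiplication by that function.

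For typed $a\ne b$, let $K_{ab}(x)$ count the pairs consisting of a gene of $a$ and a gene of $b$ that are identical by descent (IBD). Let $K_{aa}(x)$ indicate that the two genes of $a$ are IBD. Fix an allele of frequency $q\in(0,1)$, and let $G_a$ be its count in $a$ minus $2q$. Then

$$E[G_aG_b\mid x]=q(1-q)K_{ab}(x),\qquad E[G_a^2\mid x]=2q(1-q)(1+K_{aa}(x)).\tag{1}$$

Sites are independent given the inheritance vectors. The likelihood on $k$ sites therefore determines the polynomials

$$\langle 1,\;K_{a_1b_1}\rho_1^NK_{a_2b_2}\cdots\rho_{k-1}^NK_{a_kb_k}1\rangle .\tag{2}$$

Taking coefficients, it determines $\langle1,M1\rangle$ for every product $M$ of projections $\Pi_i$ and at most $k$ operators $K_{ab}$.

**Trails.** A *trail* with *ends* $a,b\in\chi$, possibly equal, is the edge set $T$ of two edge-disjoint nonempty paths from $a$ and $b$ to one individual, the *apex*. Its length is $|T|$.

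Each untyped individual on $T$ is entered either by one edge of $T$, called a *single*, or by two, called a *pair*. A pair below the apex is a *crossing*. Write $j(T)$ for the number of pairs. Cutting $T$ off at a crossing gives a shorter trail.

Give each single or pair $B$ a sign $\sigma_B$. For a single, it is the value of the bit that leads to the next edge of $T$. It is $+1$ for the apex pair and $-1$ for a crossing. Put

$$F_T=\prod_B(1+\sigma_Bx^B),\qquad c_T=2^{j(T)-|T|},\qquad \phi_T=c_TF_T .$$

Then $\phi_T$ indicates that the lineages of the two bottom genes follow $T$ and first merge in the apex. This gives a pointwise form of Wright's path formula [20]:

$$K_{ab}=\sum_{T\text{ with ends }a,b}\phi_T.\tag{3}$$

If $T\ne T'$ have the same ends, then $T\triangle T'$ is a nonempty simple graph with all degrees even. Hence

$$|T\triangle T'|\ge3.\tag{4}$$

**The Core.** A *junction* is the apex of some trail. An edge is *necessary* if it lies on a path from a typed individual to a junction. The *core* consists of $\chi$ and the necessary edges with their endpoints. This is the kind of pruning used in [7, 9]. The IBD relation, and hence the likelihood, depends only on the core.

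## 3 Methods

We consider three moves on cores.

**Twist.** Let $U$ be a set of untyped individuals that is closed under taking parents in the core. Suppose exactly two edges enter $U$ from outside. We call these two edges a *cap*. The twist swaps their lower endpoints.

**Exchange.** A *strand* from $u$ to $v$ is a union of paths from $u$ to $v$ that all begin with the same edge, such that no interior individual meets any other edge of the core. Suppose a strand from $u$ to $v$ is followed by a strand from $v$ to $v'$. Suppose also that $v$ meets no other edge, and that $v'$ is not a junction and has only one parent in the core. The exchange puts the two strands in the opposite order.

**Reversal.** Suppose every trail with an end in $\{a,b\}$ has ends $a$ and $b$, where $a\neq b$. The reversal swaps the names $a$ and $b$.

An *isometry* from $P$ to $Q$ is a bijection between their necessary edges, together with a change of sign of some of the bits.

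**Theorem 1.** *For any pedigrees $P,Q$ on $\chi$, the following are equivalent.*

1. *Their cores are related by twists, exchanges and reversals, up to an isomorphism fixing $\chi$.*
2. *Some isometry preserves all emission probabilities.*
3. *Some isometry preserves every function $K_{ab}$.*

*When these hold, $P$ and $Q$ are non-identifiable.* (Proven in Appendix.)

Let $D$ be the largest length of a trail of $P$, and let $J$ be the largest number of pairs in a trail. Without inbreeding, $J=1$. Call $P$ *separated* if the lengths of any two distinct trails with the same ends differ by at least

$$\Delta=C\,(J+\log_2D),$$

where $C$ is the absolute constant of the next theorem. Trails with different ends are not compared. In particular, $P$ is separated whenever no two trails have the same ends.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $P$ be separated, and let $Q$ be any pedigree on the same typed set. The following are equivalent.*

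1. *$P$ and $Q$ are non-identifiable.*
2. *Their likelihoods agree on $400D$ sites, for all $G$ and $\theta$.*
3. *Their cores are related by twists, exchanges and reversals.*

We assume that $P$ has a trail, so that $D\ge2$. Otherwise one site shows that a tied $Q$ has no trails either. The moves preserve the number of edges, so the claim of [7] about necessary edges follows for separated $P$.

**Corollary 1.** *Fix any core. Replace each edge $e$ by a path of $\ell_e$ edges, where the $\ell_e$ are independent and uniform on $\{1,\dots,L\}$. With probability $1-O(\log L/L)$, the likelihood determines the resulting core among all pedigrees, up to the three moves. The implied constant depends on the original core.*

*Proof.* Subdivision preserves the set of trails and the number $J$, and $D=O(L)$. The difference between the lengths of two trails is a linear form in $\ell$ with some coefficient $\pm1$. It is less than $\Delta$ in absolute value with probability at most $(2\Delta+1)/L$. Sum over pairs of trails. ∎

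**Corollary 2.** *Let $P$ be separated, with at most one path between any two individuals. Suppose every junction with no junction above it has at least three children in the core. Then the likelihood determines the core of $P$ up to isomorphism.*

*Proof.* Three paths from $\chi$ that reach such a junction through different children share no other individual. So there is no cap and no nontrivial reversal. Every strand is a path, so exchanges give isomorphic cores. ∎

**Isolating One Trail.** We expand in the variable

$$w=(1+\rho)/4 .$$

This is the probability that a bit takes one prescribed value at two adjacent sites. The first lemma shows that, in this variable, the interaction of two very different trails is small.

**Lemma 1.** *Let $T,T'$ be trails with at most $J$ pairs each, and let $A,A'$ be sets of at most two edges. The absolute values of the coefficients of $\langle x^A\phi_T,\rho^Nx^{A'}\phi_{T'}\rangle$, as a polynomial in $w$, sum to at most $5^4\,21^J\,2^{-|T\triangle T'|/2}$.* (Proven in Appendix.)

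The next lemma stops a large competitor from imitating $P$ through cancellation.

**Lemma 2.** *Suppose $P$ is separated and the two-site likelihoods of $P$ and $Q$ agree. Then there is a bijection between their trails that preserves ends, lengths and numbers of pairs.* (Proven in Appendix.)

We use the same letter for corresponding trails. In either pedigree, put $\Pi=\Pi_0+\Pi_1+\Pi_2$ and define

$$\Phi_T=\Pi F_T\Pi,\qquad s_T=\Pi_1\Phi_T1,\qquad Y_T=\Pi_1\Phi_T\Pi_1-\Pi_1\Phi_T\Pi_0\Phi_T\Pi_1-\Pi_1 .$$

Expanding $F_T$ gives $s_T=\sum_{e\text{ single}}\sigma_ex_e$ and

$$Y_Tx_e=\begin{cases}-x_e&\text{if $e$ is a single of }T,\\ \sigma_Bx_f&\text{if $B=\{e,f\}$ is a pair of }T,\\ 0&\text{if }e\notin T.\end{cases}\tag{5}$$

Let $\mathcal T(e)$ be the set of all trails containing $e$. For a nonempty set $\mathcal S$ of trails, the *class* of $\mathcal S$ is $\{e:\mathcal T(e)=\mathcal S\}$. Let $E_{\mathcal S}$ be the projection onto the span of the $x_e$ in this class.

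A *short expression* is a number $\langle1,M1\rangle$, where $M$ is a product of at most $20$ operators of the forms $\Pi_i$, $\Phi_T$, $Y_T$, $E_{\mathcal S}$. All these operators have integer matrices.

**Lemma 3.** *Suppose $P$ is separated and the likelihoods agree on $400D$ sites. Then every short expression has the same value in $P$ and $Q$.* (Proven in Appendix.)

**Lemma 4.** *Suppose the trails of $P$ and $Q$ correspond as in Lemma 2, and all short expressions agree. Then some isometry preserves every $F_T$.* (Proven in Appendix.)

*Proof of Theorem 2.* Statement 1 implies statement 2 by definition. Given statement 2, Lemmas 2–4 provide an isometry preserving every $F_T$ and $c_T$. By (3) it preserves every $K_{ab}$, so Theorem 1 gives statement 3. Theorem 1 also shows that statement 3 implies statement 1. ∎

## 4 Examples

**Cousin Relationships.** Let $a$ and $b$ be half or full cousins, at distances $d_a$ and $d_b$ from their common ancestor or ancestral couple. Let $U$ contain those ancestors, the top $i$ individuals below them on the line of $a$, and the top $i'$ on the line of $b$. For a couple, take $i,i'\ge1$. The twist at $U$ replaces $(d_a,d_b)$ by $(d_a-i+i',\,d_b+i-i')$. This is Donnelly's tie.

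The twist remains available when further typed relatives are attached outside $U$ without adding an edge into $U$. Such ties therefore occur with any number of typed individuals, for full cousins as well as half cousins.

**Discrete Generations.** Let the core of $P$ consist of the paths

$$a\to a_1\to\{u,u'\}\to a_3\to a_4\to z,\qquad b\to b_1\to b_2\to b_3\to b_4\to z .$$

Here $u,u'$ are the parents of $a_1$, and they are half siblings through $a_3$. In $Q$, keep the line of $b$ and use

$$a\to a_1\to a_2\to\{u,u'\}\to a_4\to z .$$

Both cores have discrete generations, admit an assignment of sexes, and have twelve edges, all necessary. They are not isomorphic, since the loop lies at different distances from $z$. They differ by one exchange, so they are non-identifiable. Thus Theorem 3 of [7], read with superfluous edges removed as in that paper, does not hold.

A twist can also move the loop to the line of $b$. The data cannot tell which of the two relatives has the inbred ancestor.

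## 5 Discussion

For a separated pedigree, the three moves give the complete list of competitors that genotypes cannot exclude. This also locates the role of the prior proposed in [7]. Within that list, the posterior odds equal the prior odds for all data. Every pedigree outside it has a different genotype distribution.

The result has three limits. First, separation excludes relationships through full siblings, which give two trails of equal length. We have not optimized $C$, so when a pair is related in several ways, the theorem is one about long lines of descent. Second, typed ancestors are not covered. Third, the theorem concerns exact distributions and gives no bound on the amount of data needed.

We do not know whether separation can be dropped. By Theorem 1, a counterexample would be a pair of pedigrees whose likelihoods agree although no isometry matches their emission probabilities.

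## References

1. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
2. K. P. Donnelly. The probability that related individuals share some section of genome identical by descent. *Theor. Popul. Biol.* 23:34–63, 1983.
3. M. Csűrös. Non-identifiability of identity coefficients at biallelic loci. arXiv:1310.3518.
4. T. Egeland and N. Sheehan. On identification problems requiring linked autosomal markers. *Forensic Sci. Int. Genet.* 2:219–225, 2008.
5. R. Gross and U. Grupel. Indistinguishable sceneries on the Boolean hypercube. arXiv:1701.07667.
6. Y. Kim, E. Mossel, G. Ramnarayan and P. Turner. Efficient reconstruction of stochastic pedigrees. arXiv:2005.03810.
7. B. Kirkpatrick. Non-identifiable pedigrees and a Bayesian solution. arXiv:1602.08183. Short version in ISBRA 2012.
8. E. S. Lander and P. Green. Construction of multilocus genetic linkage maps in humans. *PNAS* 84:2363–2367, 1987.
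9. M. S. McPeek. Inference on pedigree structure from genome screen data. *Statistica Sinica* 12, 2002.
10. N. Pinto, L. Gusmão and A. Amorim. Likelihood ratios in kinship analysis: contrasting kinship classes, not genealogies. *Forensic Sci. Int. Genet.* 4, 2010.
11. V. Raghavan and D. Wilkins. Learning μ-branching programs with queries. COLT 1993.
12. M. Steel and J. Hein. Reconstructing pedigrees: a combinatorial perspective. *J. Theor. Biol.* 240, 2006.
13. B. D. Thatte. Combinatorics of pedigrees. arXiv:math/0609264.
14. B. D. Thatte. Reconstructing pedigrees: some identifiability questions for a recombination-mutation model. arXiv:1008.0153.
15. B. D. Thatte and M. Steel. Reconstructing pedigrees: a stochastic perspective. arXiv:0706.2516.
16. E. A. Thompson. The estimation of pairwise relationships. *Ann. Hum. Genet.* 39:173–188, 1975.
17. C. Thomassen. Whitney's 2-switching theorem, cycle spaces, and arc mappings of directed graphs. *J. Combin. Theory Ser. B* 46, 1989.
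18. H. Whitney. Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54:150–168, 1932.
19. H. Whitney. 2-isomorphic graphs. *Amer. J. Math.* 55:245–254, 1933.
20. S. Wright. Coefficients of inbreeding and relationship. *Amer. Nat.* 56:330–338, 1922.

## Appendix

The proofs use Menger's theorem and elementary Fourier analysis on the hypercube [1].

### A. The structure of a core

An edge of the core is *terminal* if its parent is a junction. It is a *root* if its child is typed or is a junction. A *segment* is a path that begins with a root and ends with its first terminal edge. The *region* of a root is the set of edges on the segments beginning with it. An edge in a pair is always terminal.

**Lemma 5.**

(a) *The regions partition the edges of the core.*

(b) *A trail is a union of segments, at most one from each region. Replacing one of them by a segment with the same root and terminal edge gives a trail.*

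(c) *Two paths that begin with distinct roots and stay in their regions extend downward to edge-disjoint paths from $\chi$.*

(d) *The edges into a junction come from at least two regions. Two of them form the apex pair of some trail exactly when they come from different regions. Every segment lies in a trail whose apex is its upper end.*

*Proof.* Say that an edge *dominates* $v$ if every path from $\chi$ to $v$ uses it. By Menger's theorem, an individual of the core is undominated exactly when it is typed or is a junction.

(a) Let $v$ be dominated, and let $d$ be its lowest dominating edge. Then $c(d)$ is undominated, so $d$ is a root. No junction follows $d$ on a path to $v$, because that junction could be reached without $d$. So $d$ is the last root on every path from $\chi$ to $v$.

(b) This follows from (a), since a trail uses each root at most once.

(c) Let the roots be $r,r'$. By acyclicity, we may assume that no path to $c(r)$ uses $r'$. Move the upper ends of $r,r'$ to a new vertex. An edge $d\ne r$ does not separate this vertex from $\chi$, since some path to $c(r)$ avoids $d$. Nor does $r$, since some path to $c(r')$ avoids $r$. Menger's theorem gives edge-disjoint paths ending in $r$ and $r'$. By (a), they stay disjoint when continued inside the two regions.

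(d) If all edges into a junction lay in one region, its root would dominate the junction. The rest follows from (b) and (c). ∎

**Lemma 6.** *Let $g\ne g'$ satisfy $\mathcal T(g)=\mathcal T(g')$. If some path contains both, then they lie in one region and on the same segments. Otherwise they form a cap.*

*Proof.* Suppose a path leads from $g$ to $g'$. Take a segment through $g$ that follows this path as far as possible. By Lemma 5(d), it lies in a trail whose apex is its upper end. That trail contains $g'$, so the segment does too. Thus $g,g'$ share a region, and by Lemma 5(b,d) they lie on the same segments.

Now suppose no path contains both. They lie on a common trail, so their regions differ. The first junction on any path from $g$ is the apex of a trail containing $g$, and hence $g'$. So every junction above $g$ is above $g'$, and conversely.

Let $U$ consist of $p(g)$, $p(g')$ and their ancestors in the core. Both edges enter $U$ from outside. Suppose a third edge $k$ does too. Some junction $z$ lies above $k$, and therefore above $g$ and $g'$. By symmetry, assume that $k$ and $g$ lie in different regions. Take edge-disjoint paths from $\chi$ ending in $k$ and $g$. Continue both towards $z$ until they first meet in $U$. The resulting trail contains $g$ but not $g'$, a contradiction. ∎

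### B. Proof of Theorem 1

**Statement 1 implies statement 2.** A trail contains both edges of a cap or neither. It passes through both strands of an exchange or neither. So a twist or exchange preserves the trails as edge sets, together with the two typed genes at the bottom of each.

A twist also preserves every $\phi_T$. So does an exchange, if each edge into the top of a strand keeps the bit value that leads onward in the core. Hence the IBD relation among typed genes is the same function of the bits.

In a reversal, the genotypes of $a,b$ are independent of the others given $x$. Their law depends only on $K_{ab}$ and is symmetric in $a,b$. So all three moves preserve emissions.

An isometry preserves the law of the inheritance vectors, so statement 2 implies non-identifiability. By (1), it also implies statement 3.

**Statement 3 implies statement 1.** Identify the edges and bits of $P$ and $Q$ by the isometry.

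*Step 1: the terms of (3) agree.* Fix $a,b$ and cancel the terms common to the two sums. Suppose some terms remain, and let $m$ be their largest length. Comparing monomials of degree $m$ shows that the remaining trails of length $m$ are the same sets in $P$ and $Q$, with the same leading coefficients.

Let $T$ be one of them. By (4), no other remaining trail contains a set $T\setminus\{e\}$. The coefficients at these sets show that $T$ has the same singles, with the same signs, in $P$ and $Q$. Comparing degree $m-1$ now shows that the remaining trails of length $m-1$ are also the same sets.

The two versions of $\phi_T$ differ but have the same product of signs. So at least two pair factors in $P$ are not factors in $Q$. One of these is a crossing $\{e,f\}$, at an individual $v$. The two coefficients at $T\setminus\{e,f\}$ differ, so another remaining trail $T'$ contains that set.

By (4), $T'$ has length $m-1$ or $m$, and is therefore a trail of $P$. Again by (4), it omits both $e$ and $f$. It contains both genes of $v$, so it enters $v$ by two other edges. Then $T\triangle T'$ has at most four edges, all degrees even, and a vertex of degree four. This is impossible in a simple graph.

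*Step 2: junctions and slots.* By Lemma 5(d), the junctions correspond to the components of the graph whose vertices are the terminal edges and whose edges are the pairs. So they correspond in $P$ and $Q$. A shortest trail containing a given pair has it as apex pair in both pedigrees. The sign conventions are therefore consistent at each junction, and its two genes correspond as well.

A *slot* is either a gene of a typed individual or junction, or a pair $(e,\sigma)$ with $e$ non-terminal. We keep only the slots that lead to an edge of the core, and write $t_P(\beta)$ for the edge to which slot $\beta$ leads in $P$.

Apart from typed genes, each slot is used by the same nonempty set of trails in $P$ and $Q$. Indeed, $(e,\sigma)$ is used when $e$ is a single of sign $\sigma$. Gene $\sigma$ of a junction is used when the trail has a crossing there, or a single of sign $\sigma$.

The trail sets of the slots leading to an edge $g$ partition $\mathcal T(g)$. Two non-terminal edges have the same parent exactly when they lead to a common edge. So the junctions and the map $t_P$ determine the core, apart from the owners of the typed genes. Twists and exchanges change this map but preserve the trail set of every slot.

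*Step 3: matching the regions.* We make $t_P=t_Q$ one region at a time, applying moves in either pedigree.

Choose an unmatched edge whose trail set is maximal under inclusion. The roots of its regions in $P$ and $Q$ are unmatched and have that same trail set. If an unmatched gene of a junction has this trail set, call it $r$. Otherwise both roots occupy typed genes, and we identify these two slots and call the result $r$.

We now match the region of $r$ upward. Call a slot *available* if it is $r$ or belongs to a matched edge of this region. We maintain that each matched edge of the region is reached by the same slots in $P$ and $Q$, all of them available.

*Claim.* If $\beta$ is available and $g=t_P(\beta)$ is unmatched, then $g'=t_Q(\beta)$ is unmatched and $\mathcal T(g)=\mathcal T(g')$.

The first assertion follows from the maintained property. The second is clear for $\beta=r$. Otherwise, there is a path $\pi$ of matched edges from $r$ to $\beta$, common to both pedigrees. Given a trail through $g$, replace the part of its segment in $P$ before $g$ by $\pi$. The new trail uses $\beta$, so it contains $g'$. Since $g'\notin\pi$, the original trail contains $g'$. The converse is symmetric, which proves the claim.

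Take a lowest unmatched edge $g$ of the region in $P$. Take a slot $\beta$ leading to it, and put $g'=t_Q(\beta)$. If $g\ne g'$ and they form a cap in either pedigree, twist there. Then $\beta$ leads to the same edge in both.

Suppose instead that $g\ne g'$ and that they form a cap in neither. By Lemma 6, they lie on the same segments in each pedigree. Since $\beta$ is reached through matched edges, $g$ precedes $g'$ in $P$, and $g'$ precedes $g$ in $Q$.

Let $X$ be the set of edges on paths of $P$ from $g$ up to, but excluding, $g'$. These edges are non-terminal, and every trail meeting $X$ contains $g$. For any trails $T,T'$ through $g$, Lemma 5(b) gives a trail that agrees with $T$ on $X$ and with $T'$ elsewhere, signs included. These facts concern only the functions $\phi_T$, so they also hold in $Q$.

Follow a segment of $Q$ from $g$ to its first edge $k\notin X$, and let $T$ be a trail containing this segment. For any trail $T'$ through $g$, the combined trail uses the slot leading to $k$. Since $k\notin X$, it follows that $k\in T'$. So $k$ lies on every segment of $Q$ through $g$. The same holds for the first edge outside $X$ on any other such segment, so that edge is always $k$.

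The edges from $g$ up to $k$ therefore lie in $X$, and every segment meeting them contains $g$. Hence they form a strand ending at $c(k)$. That individual is not a junction, and $k$ is its only gene in the core. The edges from $g'$ up to $g$ form a strand immediately below, and $c(g)$ meets no other edge. Exchange these two strands in $Q$. Now $t_Q(\beta)=g$.

In each case, the move changes only the slots leading to unmatched edges. We have reached a state where $t_P(\beta)=t_Q(\beta)$. Call this edge $g$. All slots leading to it in $P$ are available.

Let $\beta'$ be another such slot. By the claim, $t_Q(\beta')$ has the same trail set as $g$, and it lies in the same region of $Q$. If it differed from $g$, Lemma 6 would put one of the two on every path from $r$ to the other. But each is reached through matched edges alone. So $t_Q(\beta')=g$. The trail sets of these slots already partition $\mathcal T(g)$, so no further slot leads to $g$ in $Q$. We declare $g$ matched.

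When the region is exhausted in $P$, every available slot leads to a matched edge, so it is exhausted in $Q$ too. Repeating the procedure matches all regions.

*Step 4: the names.* The cores now differ only in which typed individual owns each typed slot. Form a graph on these slots, joining the two bottom slots of each trail. Each edge of this graph receives the same unordered pair of names in $P$ and $Q$. On a connected component, therefore, either the names agree, or all edges have names $\{a,b\}$ with $a\ne b$ and the two names are swapped throughout.

If a swapped component has two vertices, their edges form a cap by Lemma 6, and a twist corrects the names.

Otherwise the component contains both genes of one individual in $P$, say $a$. It then contains both genes of $b$ in $Q$. Every component carries the same set of names in both pedigrees, so neither name occurs in another component. A reversal corrects the names. ∎

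### C. Proofs of Lemmas 1–3

Call a quantity *negligible* if its absolute value is at most $(2^JD)^{c}\,2^{-\Delta/2}$ for an absolute constant $c$. Since $2^\Delta=(2^JD)^C$, we can choose $C$ so that each of the finitely many negligible bounds below is less than $1/10$.

**Proof of Lemma 1.** The function $\phi_T$ is a sum of at most $2^J$ indicators of subcubes, each fixing all the bits of $T$. Fix one such subcube for $T$ and one for $T'$. The inner product then factors over edges:

- An edge in both trails contributes $\pm w$ if its two values agree, and $\pm(\frac12-w)$ otherwise.
- An edge in exactly one trail contributes $\pm\frac12$ or $\pm\frac12\rho$.
- Any other edge contributes $0$, $1$ or $\rho$.

A factor $\rho=4w-1$ occurs only at an edge of $A\cup A'$, so at most four times.

Suppose an edge is a single of both trails with opposite signs. Its parent has one gene in $T\setminus T'$ and one in $T'\setminus T$, and distinct such edges have distinct parents. So at most $4J+|T\triangle T'|/2$ edges have disagreeing values.

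The sum of absolute coefficients is submultiplicative. The total is therefore at most

$$4^J\,5^4\,(3/2)^{4J+|T\triangle T'|/2}\,2^{-|T\triangle T'|}\le5^4\,21^J\,2^{-|T\triangle T'|/2}.\qquad∎$$

**Proof of Lemma 2.** Fix the ends $a,b$. By (2), the polynomial $\langle K_{ab},\rho^NK_{ab}\rangle$ is the same in $P$ and $Q$. It is the sum over ordered pairs of trails of $W_{TT'}=\langle\phi_T,\rho^N\phi_{T'}\rangle$. With $j=j(T)$,

$$W_{TT}=4^jw^{|T|-2j}\left(w^2-\tfrac w2+\tfrac18\right)^j=4^j\left(w^{|T|}-\tfrac j2w^{|T|-1}+\cdots\right).\tag{6}$$

The degree of $W_{TT'}$ is at most $|T\cap T'|$. So for $T\ne T'$, its coefficient at $w^{|T|}$ vanishes unless $T\subset T'$. In that case the coefficient is $\pm4^{j(T)}c_{T'}/c_T$.

If $T\subsetneq T'$, the apex of $T$ is a crossing of $T'$. Cut $T'$ off there and remove $T$. What remains is acyclic with equal in-degrees and out-degrees, so it is empty. The singles and pairs of $T'$ above that crossing therefore partition $T'\setminus T$. With (4), this gives

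$$c_{T'}/c_T\le\min\{\tfrac14,\;2^{-(|T'|-|T|)/2}\}.\tag{7}$$

Suppose the multisets of values $(|T|,j(T))$ differ in $P$ and $Q$. Let $d$ be the largest length at which they differ, and call a trail *long* if its length exceeds $d$. In each pedigree there are at most $D$ long trails. They have at most $J$ pairs, and their lengths are at least $\Delta$ apart. Their terms (6) agree in the two pedigrees, and their mutual cross terms are negligible by Lemma 1.

First suppose $P$ has no trail of length $d$. Then $Q$ has at least one. At most one long trail has length below $d+\Delta$. By (7), each trail $T$ of length $d$, together with its cross terms, contributes at least $4^{j(T)}(\frac12-\delta)>1$ to the coefficient of $w^d$, where $\delta$ is negligible. Shorter trails contribute nothing. This is a contradiction.

So $P$ has exactly one trail of length $d$, say with $j_0$ pairs. Every long trail then has length at least $d+\Delta$, and the ratios (7) are negligible. Comparing coefficients of $w^d$ and rounding gives

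$$\sum4^{j(T)}=4^{j_0},$$

where the sum is over the trails of $Q$ of length $d$. In particular, there are at most $4^J$ of them, and each has $j(T)\le j_0$.

Now compare coefficients of $w^{d-1}$. Cross terms between trails of length $d$ and long trails are negligible by Lemma 1. Two distinct trails of length at most $d$ share at most $d-2$ edges by (4), so their cross term contributes nothing. There is no trail of length $d-1$ in $P$, and any such trail in $Q$ makes a positive total contribution by (7). Using (6) and rounding,

$$\sum j(T)\,4^{j(T)}\ge j_0\,4^{j_0}.$$

Hence every $j(T)$ equals $j_0$, and there is exactly one such trail. This contradicts the choice of $d$. ∎

**Proof of Lemma 3.** By Lemma 2, $Q$ is separated with the same $D$ and $J$. The estimates below hold in both pedigrees.

Let $T$ have ends $a,b$ and length $d$. Writing $[w^n]$ for a coefficient, define

$$\widetilde\Phi_T=c_T^{-1}\sum_{n=d-2J}^{d+2}2^{-n}\,[w^n]\;\Pi K_{ab}\,\rho^NK_{ab}\Pi .$$

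This is the same linear combination of the operators $\Pi K_{ab}\Pi_iK_{ab}\Pi$ in $P$ and $Q$.

Expand it by (3). On one bit we have the operator identity

$$(1+\sigma x)\,\rho^N(1+\sigma x)=(1+\rho)(1+\sigma x).$$

So $\Pi\phi_{T'}\rho^N\phi_{T'}\Pi$ is divisible by $w^{|T'|-2j(T')}$. Its degree is at most $|T'|+2$. We may assume $\Delta>2J+2$, so for $T'\ne T$ this term contributes nothing. For $T'=T$, the sum evaluates the whole term at $w=\frac12$, that is, at $\rho=1$. The result is $c_T^{-1}\Pi\phi_T^2\Pi=\Phi_T$.

There are at most $D^2$ cross terms. Their matrix entries are bounded by Lemma 1, and the weights $c_T^{-1}2^{-n}$ are at most $4^J$. The entry at $(A,A')$ vanishes unless $A$ and $A'$ agree outside the two trails. So each row and column of a cross term has at most $(2D+1)^2$ nonzero entries. Hence the operator norm $\|\widetilde\Phi_T-\Phi_T\|$ is negligible.

A similar count gives $\|\Phi_T\|\le(D+1)^2$. So replacing $\Phi_T$ by $\widetilde\Phi_T$ changes $Y_T$ negligibly.

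By (5), $Y_T^2$ projects onto the span of the $x_e$ with $e\in T$. Thus

$$E_{\mathcal S}=\prod_{T\in\mathcal S}Y_T^2\prod_{T\notin\mathcal S}(\Pi_1-Y_T^2).$$

Begin with one factor $Y_T^2$, which has rank at most $D$. Keep only those further factors that lower the rank in $P$ or in $Q$. This expresses $E_{\mathcal S}$ in both pedigrees by one product of at most $2D+1$ projections. Projections have norm at most one, so this product also changes negligibly.

Now replace every $\Phi_T$ by $\widetilde\Phi_T$ throughout a short expression. Its value changes by less than $1/10$. The new expression is a linear combination of products with at most $20\cdot8(2D+1)\le400D$ operators $K_{ab}$. By (2), it has the same value in $P$ and $Q$. The original values are integers that differ by less than $1/5$, so they are equal. ∎

### D. Proof of Lemma 4

Call a junction *open* if some trail enters it by a single, and *closed* otherwise. We match three kinds of edges in turn.

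**Edges into open junctions.** Let $e$ be a terminal edge that is a single of $T$, and put $\mathcal S=\mathcal T(e)$. It is the only terminal edge in its class. Indeed, if $e'$ were another, Lemma 5(d) would put each of $p(e),p(e')$ at or below the other. Then $\{e,e'\}$ would be a pair of $T$.

Choose a trail $T'$ with apex pair $\{e,f\}$. By (5),

$$(\Pi_1-E_{\mathcal S})\,Y_{T'}E_{\mathcal S}\,s_T=\pm x_f .$$

The pairs at this junction form a complete multipartite graph. Applying at most two more operators $Y$ therefore produces $\pm x_g$ for any edge $g$ into the junction.

Evaluate the same formula in $Q$. The result is an integer vector, and its squared norm is $1$ because short expressions agree. So it is $\pm x_{g^*}$ for an edge $g^*$.

An edge is terminal exactly when, for some trail $T$, its diagonal entries in $Y_T$ and $Y_T^2$ are $0$ and $1$. So $g^*$ is terminal. The span of the edges into closed junctions is orthogonal to every $s_T$ and invariant under the symmetric operators $Y_T$ and $E_{\mathcal S}$. So $g^*$ enters an open junction.

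Inner products show that $g\mapsto g^*$ is injective. By symmetry between $P$ and $Q$, it is bijective. Identify the bits using the signs given by the formulas. The numbers $\langle x_g,s_T\rangle$ and $\langle x_g,Y_Tx_h\rangle$ then agree. Hence all factors of $F_T$ at open junctions agree.

**Non-terminal edges.** Fix $\mathcal S$. Each non-terminal edge $e$ in its class has a sign vector $v_e=(\sigma_e(T))_{T\in\mathcal S}$ with entries $\pm1$. Put $\Gamma=\sum_ev_ev_e^{\mathsf T}$. Its entries are the numbers $\langle s_T,E_{\mathcal S}s_{T'}\rangle$, less the contribution of the edges already matched. So $\Gamma$ is the same in $P$ and $Q$.

We must show that the multisets $\{\pm v_e\}$ agree. Such a matrix does not determine arbitrary sign vectors, so we use the structure of the class.

A trail consists of two paths. By Lemma 6, the class therefore occupies at most two regions of $P$, and is linearly ordered in each. Let $t_1,t_2$ be the sign vectors of the top edges in these regions. Use the constant vector if such an edge is terminal or absent. Let $u_1,\dots,u_r$ be the non-constant vectors of the other edges.

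Fix $i$. By Lemma 5(b), any $T\in\mathcal S$ can be rerouted between the edge of $u_i$ and the next edge of the class. This gives $T^*\in\mathcal S$ on which $u_i$ changes sign and all the other vectors are unchanged.

Every sign vector $v$ of this class, in either pedigree, lies in the range of $\Gamma$. So $v=\sum_i\alpha_iu_i+h$, where $h$ is an affine function of $(t_1,t_2)$. If $\alpha_i\ne0$, then

$$v(T)-v(T^*)=2\alpha_iu_i(T)\ne0\quad\text{for every }T,$$

which forces $v=\pm u_i$. The number of vectors equal to $\pm u_i$ is thus $\frac12(\Gamma_{TT}-\Gamma_{TT^*})$ in both pedigrees. Subtract their contributions from $\Gamma$.

The remaining vectors are affine functions of $(t_1,t_2)$. If this pair takes four values, the only possibilities are $\pm1,\pm t_1,\pm t_2$. If it takes three values, there are at most four possibilities up to sign:

$$(1,1,1),\quad(-1,1,1),\quad(1,-1,1),\quad(1,1,-1).$$

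If it takes fewer values, there are at most two. In each case the matrices $vv^{\mathsf T}$ are linearly independent, so the multiplicities agree. We match the non-terminal edges accordingly.

**Edges into closed junctions.** Write $F_T=F_T^oF_T^c$, where $F_T^c$ is the product of the pair factors at closed junctions. We have already matched $F_T^o$. For $k\le4$, the polynomial

$$\langle1,F_{T_1}\rho_1^NF_{T_2}\cdots\rho_{k-1}^NF_{T_k}1\rangle$$

factors as $Z^oZ^c$, because the two parts use disjoint bits. Its coefficients with all exponents at most two are short expressions. The factor $Z^o$ agrees in $P$ and $Q$ and has constant term $1$. So $Z^c$ agrees modulo $\rho_1^3,\dots,\rho_{k-1}^3$.

Put $r_T=\Pi_2F_T^c1=\sum_B\sigma_Bx^B$, summed over the pairs of $T$ at closed junctions. Put $H_T=\Pi_2F_T^c\Pi_2$. The following numbers then agree in $P$ and $Q$:

$$\langle r_T,r_{T'}\rangle,\qquad\langle r_T,H_{T''}r_{T'}\rangle,\qquad\langle H_{T''}r_T,H_{T''}r_{T'}\rangle.\tag{8}$$

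Every pair is the apex pair of a trail, whose other pairs lie at lower junctions. By induction upward, the $r_T$ generate the integer lattice with basis the monomials $x^B$, where $B$ ranges over pairs at closed junctions. The first numbers in (8) give an isometry between the two lattices. It must have the form $x^B\mapsto\pm x^{B^*}$. A shortest trail containing $B$ has apex pair $B$ in $P$ and $B^*$ in $Q$, so the sign is $+$.

It remains to show that $B\mapsto B^*$ comes from a bijection of edges. If $B$ is not a pair of $T$, then $\|H_Tx^B\|^2$ is $2$ when a pair of $T$ shares an edge with $B$, and $1$ otherwise.

Let $B\neq B'$ be the apex pairs of $T$ and $T'$. They share an edge exactly when a pair of $T'$ meets $B$ in one edge and a pair of $T$ meets $B'$ in one edge. Indeed, these conditions put each apex at or below the other. So (8) determines which pairs intersect.

Three pairwise intersecting pairs $B,B',B''$ either have a common edge or satisfy $B\triangle B''=B'$. The second case holds exactly when $\langle x^B,H_{T'}x^{B''}\rangle\ne0$, which (8) also determines.

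Thus $B\mapsto B^*$ and its inverse preserve the families of pairs that have a common edge. We finish as in Whitney's theorem on line graphs [18]. Edges lying in at least two pairs correspond to the maximal such families of size at least two, so they are matched. Each remaining edge lies in one pair, and we match these edges within their pairs. This matches every $F_T^c$ and completes the isometry. ∎
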